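# A SHARP THRESHOLD FOR THE LOWER SEMICONTINUITY OF WEAK EQUILIBRIUM FLOWS IN TRAFFIC NETWORKS WITH INTERVAL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weak Wardrop equilibria of a traffic network with path capacities and fixed demands, where each link cost is a nondegenerate real interval with continuous, strictly increasing ends. To every network we attach an explicit number $\kappa^*\in(1,\infty]$. The equilibrium set is continuous in the data, for all capacities and all costs whose two ends grow at rates within a factor less than $\kappa$ of each other, if and only if $\kappa\le\kappa^*$. The same threshold governs the connectedness of this set. Either $\kappa^*\le 2$ or $\kappa^*=\infty$, and an exchange property of flows decides which. For acyclic networks with one origin-destination pair and no capacities, continuity holds for all relative errors exactly on series-parallel networks, and for all interval costs of the above kind exactly on extension-parallel networks.

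**Key words.** traffic network problems, multivalued costs, weak equilibrium flows, lower semicontinuity, connectedness, approximate Wardrop equilibria, series-parallel networks, extension-parallel networks

## 1. Introduction.

For single-valued, continuous and strictly increasing link costs, traffic equilibria are stable on every network. The link flows depend continuously on the demands [12], and so does the set of path flows [18]. When a travel cost is known only up to a set, one turns to the weak equilibrium flows of Khanh and Luu [16]. Anh and Khanh [3] proved their upper semicontinuity under mild assumptions; see also [2] for well-posedness. Lower semicontinuity is harder. The general theorems of [3] do not reach the traffic problem, as observed in [3, Remark 5.1], and Corollaries 5.8 and 5.9 there use monotonicity assumptions instead. Applied to two solutions in both orders, these assumptions force the solutions to coincide. With interval costs, however, weak equilibria typically form a continuum.

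This leads to our question: *on which networks, and for which interval costs, does every weak equilibrium survive small perturbations?* We answer it by a necessary and sufficient condition. What matters is how differently the two ends of a cost interval react to congestion, and each network has an exact limit for this difference.

Two kinds of interval costs have been studied under other names. Intervals of constant width lead to boundedly rational user equilibria [8, 19]. For these, connectedness under affine costs is treated in [7] and parametric continuity in [10]. They are stable on every network, and our interest lies beyond this case. Intervals $[c,(1+\epsilon)c]$ give the $\epsilon$-approximate Wardrop equilibria, for which [5, 17] bound the social cost. The network classes that we meet are known from the study of Braess's paradox and efficiency [4, 20] and of atomic congestion games [11, 15]. We know of no earlier work which characterizes the lower semicontinuity or the connectedness of weak equilibrium sets through the network.

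The paper is organized as follows. The remainder of this section states the problem. Section 2 defines the threshold $\kappa^*$ and gives a local test for stability. Section 3 proves that the threshold is exact and adds a Lipschitz estimate for costs with two-sided slope bounds. Section 4 shows that $\kappa^*$ never lies in $(2,\infty)$, characterizes the case $\kappa^*=\infty$, and finds how small $\kappa^*$ can be. Section 5 treats networks without capacities, and then the demand tolerances of [3].

A *network* consists of a set $E$ of $n$ links and, for each of $l$ origin-destination (O/D) pairs, a set $P_j$ of paths. There are $m$ paths in all, each regarded as a nonempty set of links. For $F\in R^m$ and $z\in R^E$ we write
$$F(e)=\sum_{s\ni e}F_s,\qquad z(s)=\sum_{e\in s}z_e,\qquad (\phi F)_j=\sum_{s\in P_j}F_s .$$
Capacities $0\le\gamma_s\le\Gamma_s<\infty$ define the box $A=\{F\mid\gamma\le F\le\Gamma\}$. A *datum* is a triple $\omega=(\rho,a,b)$, where $\rho\in\phi A$ is the demand and $a_s\le b_s$ are continuous real functions on $A$. The cost of the path $s$ is $T_s(F)=[a_s(F),b_s(F)]$. The set $\Omega$ of data carries the metric of the norm
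$$\|\omega\|=\|\rho\|_1+\max_s\|a_s\|_\infty+\max_s\|b_s\|_\infty .$$
For these costs, Definition 5.1(i) of [3] becomes the following problem.

(TNP) Find $F\in A$ with $\phi F=\rho$ such that, for all $j$ and all $s,r\in P_j$,
$$[F_s>\gamma_s,\ F_r<\Gamma_r]\Longrightarrow[a_s(F)\le b_r(F)].\tag{1.1}$$

Its solution set is denoted by $S(\omega)$. We call $\omega$ a *link datum* if
$$a_s(F)=\sum_{e\in s}a_e(F(e)),\qquad b_s(F)=\sum_{e\in s}b_e(F(e)),$$
where $a_e<b_e$ are continuous, strictly increasing real functions on $[0,X]$, $X=\sum_s\Gamma_s$. For $1<\kappa\le\infty$, let $\Omega_\kappa$ be the set of link data with
$$\frac1\kappa<\frac{b_e(y)-b_e(x)}{a_e(y)-a_e(x)}<\kappa\qquad\text{for all }e\text{ and all }x<y .$$
Thus $\Omega_\infty$ contains all link data. Continuity of $S$ means upper and lower semicontinuity (usc and lsc) as a multifunction on the whole of $\Omega$. In particular, the perturbed costs need be neither additive nor monotone.

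We shall use the following known facts.

**PROPOSITION 1.1.**

(i) *$S$ has a closed graph. Hence it is usc and has compact values.*

(ii) *If $V:K\to R^N$ is continuous on a nonempty compact convex set $K\subseteq R^N$, then some $x\in K$ minimizes $\langle V(x),\cdot\rangle$ over $K$* ([13]).

(iii) *A subspace of $R^N$ containing no strictly positive vector is orthogonal to a nonzero nonnegative vector* (Stiemke's lemma).

For (i), note that the premise of (1.1) is an open condition and its conclusion is a closed one.

## 2. Shifts and the threshold of a network.

**DEFINITION 2.1.**

(i) A *shift* is a pair $(p,q)\in R^m_+\times R^m_+$ with disjoint supports, $\phi p=\phi q$ and $\sum_sp_s=1$. Its *support* is $\operatorname{supp}p\cup\operatorname{supp}q$.

(ii) Let $I,J$ be nonempty disjoint sets of paths meeting the same sets $P_j$. A *couple* of $(I,J)$ is a pair $(s,r)\in I\times J$ with $s,r$ in one $P_j$. The polytope of shifts with $\operatorname{supp}p\subseteq I$ and $\operatorname{supp}q\subseteq J$ is denoted by $K(I,J)$. The couples of a shift are those of $(\operatorname{supp}p,\operatorname{supp}q)$.

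(iii) A vector $z\in R^E$ *separates* a shift if $z(s)>z(r)$ for all its couples.

(iv) For $1\le\kappa<\infty$, a *$\kappa$-trap* is a shift $(p,q)$ together with a separating vector $z$ such that
$$z_e>0\Longrightarrow p(e)\le\kappa q(e),\qquad z_e<0\Longrightarrow q(e)\le\kappa p(e).\tag{2.1}$$
The *threshold* $\kappa^*$ is the infimum of the $\kappa$ for which a $\kappa$-trap exists, with $\inf\emptyset=\infty$.

Think of withdrawing the flow $p$ and inserting the flow $q$. In a trap, the toll $z$ makes every abandoned path dearer than every adopted one. Yet the flow on each tolled link changes in the favourable direction by a factor of at most $\kappa$. The number $\kappa^*$ depends only on the network. Once the supports and the signs of $z$ are fixed, the existence of a $\kappa$-trap is a linear feasibility problem.

Every shift is a convex combination of the elementary shifts $(\delta_s,\delta_r)$ of its couples, with the positive weights $p_sq_r/(\phi p)_j$. We refer to this as *averaging*. For instance, if $z$ separates $(p,q)$, averaging gives
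$$\sum_ez_e\,(p(e)-q(e))>0.\tag{2.2}$$

**PROPOSITION 2.1.**

(i) *We have $\kappa^*>1$. If $\kappa^*<\infty$, a $\kappa^*$-trap exists.*

(ii) *In a trap, $z$ may be taken to vanish outside the shared links, i.e. those with $p(e)>0$ and $q(e)>0$.*

*Proof.* (i) Take $\kappa_i$-traps with $\kappa_i\to\kappa^*$. Along a subsequence the supports and the signs of $z$ are constant, so one vector $z$ serves for all, and the shifts converge. The couples of the limit are among those of the sequence, so the limit is a $\kappa^*$-trap. For $\kappa=1$, (2.1) contradicts (2.2).

(ii) If $p(e)=0<q(e)$, then $z_e\ge0$ by (2.1), and replacing $z_e$ by $0$ preserves separation. The case $q(e)=0<p(e)$ is symmetric, and the other unshared links play no role. □

**LEMMA 2.1.** *Let $f_s$ $(s\in I)$ and $g_r$ $(r\in J)$ be continuous functions on $K(I,J)$. There are a shift in $K(I,J)$ and a number $\nu$ such that, at this shift, $g_r-f_s\ge\nu$ for all couples of $(I,J)$, with equality for the couples of the shift.*

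*Proof.* By Proposition 1.1(ii), some $(p,q)$ minimizes
$$(p',q')\mapsto\sum_rq'_rg_r(p,q)-\sum_sp'_sf_s(p,q)$$
over $K(I,J)$. Let $\nu$ be the minimum. The elementary shifts give the inequalities, and averaging gives the equalities. □

Now fix a link datum $\omega$ and $F\in S(\omega)$. Put
$$L_j=\max\{a_s(F)\mid s\in P_j,\ F_s>\gamma_s\},\qquad U_j=\min\{b_r(F)\mid r\in P_j,\ F_r<\Gamma_r\},$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Then $L_j\le U_j$. Paths attaining the maximum are called *giving*, and paths attaining the minimum are called *receiving*. The pair $j$ is *tight* if $L_j=U_j$.

Let $I$ and $J$ be the sets of giving and of receiving paths of the tight pairs. They are disjoint, since $a_s<b_s$. For each couple $(s,r)$ of $(I,J)$ we have $a_s(F)=b_r(F)$. Hence
$$z^0_e=\tfrac12\big(a_e(F(e))+b_e(F(e))\big)\quad\text{separates every shift in }K(I,J).\tag{2.3}$$
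Define the *slack* of $F'\in A$ for a datum $\omega'$ by
$$\sigma(F',\omega')=\min\{b'_r(F')-a'_s(F')\mid (s,r)\text{ is a couple of }(I,J)\}.$$
If no pair is tight, we set $\sigma=+\infty$ and $K(I,J)=\{(0,0)\}$.

For $\rho'\in\phi A$, define $G(\rho')\in R^m$ by placing $\rho'_j-\rho_j$ on a fixed receiving path of $P_j$ if this number is positive, and on a fixed giving path if it is negative. Such paths exist because $\rho'\in\phi A$. The map $G$ is continuous, $\phi G(\rho')=\rho'-\rho$, and $\|G(\rho')\|_1=\|\rho'-\rho\|_1$.

**LEMMA 2.2.** *There is $\delta>0$ with the following property. If $0\le t\le\delta$, $\|\omega'-\omega\|\le\delta$ and $(p,q)\in K(I,J)$, then*
$$F'=F+t(q-p)+G(\rho')$$
*belongs to $A$. If moreover $\sigma(F',\omega')\ge0$, then $F'\in S(\omega')$.*

*Proof.* Only receiving paths gain flow and only giving paths lose flow, so $F'\in A$ for small $\delta$. Also $\phi F'=\rho'$.

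Let $s,r\in P_j$ satisfy $F'_s>\gamma_s$ and $F'_r<\Gamma_r$, and suppose $(s,r)$ is not a couple of $(I,J)$. By continuity, it suffices to show that $a_s(F)<b_r(F)$.

- If $F_s>\gamma_s$ and $F_r<\Gamma_r$, then $a_s(F)\le L_j\le U_j\le b_r(F)$. Equality throughout would make $(s,r)$ a couple.
- If $F_s=\gamma_s$ and $F_r<\Gamma_r$, then $s$ is receiving, so $a_s(F)<U_j\le b_r(F)$.
- If $F_s>\gamma_s$ and $F_r=\Gamma_r$, then $r$ is giving, so $a_s(F)\le L_j<b_r(F)$.
- If $F_s=\gamma_s$ and $F_r=\Gamma_r$, then two paths of $P_j$ have changed their flows. So $j$ is tight, and $a_s(F)<U_j=L_j<b_r(F)$. □

**DEFINITION 2.2.** The equilibrium $F$ *can be loosened* if, for every small $t>0$, some $(p,q)\in K(I,J)$ satisfies $\sigma(F+t(q-p),\omega)>0$.

For $0\le u\le1$ put $\omega^u=(\rho,a,a+u(b-a))$. This is a link datum when $u>0$. The set $S(\omega^0)$ consists of the minimizers of the convex function $\sum_e\int_0^{F(e)}a_e$ over the feasible flows. So it is nonempty and convex, and it is contained in every $S(\omega^u)$.

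**PROPOSITION 2.2.** *If every $F\in S(\omega)$ can be loosened, then $S$ is continuous at $\omega$. If this assumption holds for all $\omega^u$ with $0<u\le1$, then $S(\omega)$ is connected.*

*Proof.* Given $F$, fix a small $t$ and a shift with positive slack. For $\omega'$ near $\omega$, the flow $F'$ of Lemma 2.2 still has positive slack. Thus it lies in $S(\omega')$, and it is near $F$. So $S$ is lsc at $\omega$, and Proposition 1.1(i) gives continuity.

Suppose $S(\omega)$ is the disjoint union of nonempty compact sets $Y$ and $Z$. We may assume $S(\omega^0)\subseteq Y$. The sets $S(\omega^u)$ increase with $u$. By the closedness of the graph, there is a least $u$ such that $S(\omega^u)$ meets $Z$, and $u>0$. Since $S$ is lsc at $\omega^u$, some $S(\omega^{u'})$ with $u'<u$ contains a point so close to $Z$ that it is not in $Y$. This point lies in $Z$, a contradiction. □

## 3. Lower semicontinuity and connectedness of the equilibrium sets.

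**THEOREM 3.1.** *For any network and any $1<\kappa\le\infty$, the following assertions are equivalent.*

(i) $\kappa\le\kappa^*$.

(ii) *For all capacities, $S$ is continuous at every $\omega\in\Omega_\kappa$.*

(iii) *For all capacities, $S(\omega)$ is connected for every $\omega\in\Omega_\kappa$.*

(iv) *For all capacities and every $(\rho,a,b)\in\Omega_\kappa$ with affine link costs, $S(\cdot,a,b)$ is lsc at $\rho$.*

We need two lemmas. For $\alpha,\beta\in(0,\infty)^E$ and a shift $(p,q)$, put
$$\zeta_e=\beta_eq(e)-\alpha_ep(e).\tag{3.1}$$
Call $(\alpha,\beta)$ *subcritical* if $1/\kappa^*<\beta_e/\alpha_e<\kappa^*$ for all $e$.

**LEMMA 3.1.** *Let $(\alpha,\beta)$ be subcritical and let $(p,q)$ be a shift which has a separating vector. If $\zeta(r)-\zeta(s)$ takes the same value $\nu$ on all couples of $(p,q)$, then $\nu>0$. If $(\alpha,\beta)$ ranges over a compact set $\Sigma$ of subcritical pairs, then $\nu\ge\nu_0$ for some $\nu_0>0$ depending only on $\Sigma$ and the network.*

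*Proof.* Suppose $\nu\le0$, and let $z^0$ separate $(p,q)$. Then $z=\zeta+\eta z^0$ separates $(p,q)$ for every $\eta>0$. Take $\eta$ so small that $z_e$ has the sign of $\zeta_e$ whenever $\zeta_e\ne0$. Then $z_e>0$ implies $p(e)\le(\beta_e/\alpha_e)q(e)$, and $z_e<0$ implies $q(e)\le(\alpha_e/\beta_e)p(e)$. This is a $\kappa$-trap with $\kappa<\kappa^*$, which is impossible.

The shifts having a separating vector form a finite union of polytopes. When shifts converge, the couples of the limit are eventually couples of the sequence. Hence the tuples $(\alpha,\beta,p,q,\nu)$ as in the statement, with $(\alpha,\beta)\in\Sigma$, form a compact set, on which $\nu$ is positive. □

The next proof applies Lemma 2.1 twice, the second time to a transposed linear problem. This device adapts the classical fact that the transpose of a strictly semimonotone matrix is strictly semimonotone [6].

**LEMMA 3.2.** *If $\omega\in\Omega_{\kappa^*}$, then every $F\in S(\omega)$ can be loosened.*

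*Proof.* We may assume that some pair is tight. For small $t>0$, apply Lemma 2.1 with $f_s=a_s(F+t(q-p))$ and $g_r=b_r(F+t(q-p))$. We obtain a shift $(p,q)$ whose slack $\sigma$ is attained at each of its own couples.

Put $y_e=q(e)-p(e)$. Let $\alpha_e$ and $\beta_e$ be the difference quotients of $a_e$ and $b_e$ between $F(e)$ and $F(e)+ty_e$, with $\alpha_e=\beta_e=1$ if $y_e=0$. The pair $(\alpha,\beta)$ is subcritical. For every couple $(s,r)$ of $(p,q)$ we have $a_s(F)=b_r(F)$, and hence
$$\sigma=t\Big(\sum_{e\in r}\beta_ey_e-\sum_{e\in s}\alpha_ey_e\Big).\tag{3.2}$$

Let $K'=K(\operatorname{supp}p,\operatorname{supp}q)$. For $(p',q')\in K'$ define $\zeta$ by (3.1), with $(p',q')$ in place of $(p,q)$. Averaging (3.2) with the weights of $(p',q')$ gives
$$\sigma=t\sum_e\zeta_ey_e\qquad\text{for every }(p',q')\in K'.\tag{3.3}$$
Now apply Lemma 2.1 on $K'$ with $f_s=\zeta(s)$ and $g_r=\zeta(r)$. We obtain $(p',q')$ and $\nu$ such that $\zeta(r)-\zeta(s)\ge\nu$ for all couples of $(p,q)$, with equality for the couples of $(p',q')$. By (2.3) and Lemma 3.1, $\nu>0$. Averaging with the weights of $(p,q)$ gives $\sum_e\zeta_ey_e\ge\nu$. By (3.3),
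$$\sigma\ge t\nu>0.\qquad\square\tag{3.4}$$

*Proof of Theorem 3.1.* If $\omega\in\Omega_\kappa$, then $\omega^u\in\Omega_\kappa$ for $0<u\le1$. So (i) implies (ii) and (iii) by Lemma 3.2 and Proposition 2.2. Clearly (ii) implies (iv).

Now let $\kappa>\kappa^*$. We construct an affine datum violating both (iii) and (iv). Take a $\kappa^*$-trap $(p,q,z)$ whose shift has minimal support, with $z$ vanishing outside the shared links. Write $I=\operatorname{supp}p$ and $J=\operatorname{supp}q$.

*Step 1: cost levels.* We claim that there are $c,w\in R^E$, with $w$ strictly positive, and $\tau\in R^l$ such that
$$c(s)=\tau_j\quad(s\in I\cap P_j),\qquad c(r)+w(r)=\tau_j\quad(r\in J\cap P_j).\tag{3.5}$$
The vectors $w$ for which (3.5) is solvable form a subspace. If the claim fails, Proposition 1.1(iii) gives a nonzero $y\ge0$ orthogonal to this subspace. The functional $(c,w,\tau)\mapsto\langle y,w\rangle$ is then a linear combination of the equations (3.5). Comparing coefficients, we obtain vectors $f$ supported in $I$ and $g$ supported in $J$ with
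$$\phi f=\phi g,\qquad f(e)=g(e)=y_e\quad\text{for all }e.$$
If $f$ and $g$ were both nonnegative, a multiple of $(f,g)$ would be a shift separated by $z$ and violating (2.2). Hence there is a largest $t>0$ with $p+tf\ge0$ and $q+tg\ge0$.

The pair $(p+tf,q+tg)$ has a smaller support than $(p,q)$. Its link flows are $p(e)+ty_e$ and $q(e)+ty_e$. So it is nonzero and, as $\kappa^*>1$, it still satisfies (2.1). After normalization it contradicts minimality. The claim follows.

*Step 2: slopes.* Fix $\kappa'\in(\kappa^*,\kappa)$. If $z_e>0$, then $\kappa'q(e)>p(e)$, so we can choose $\beta_e=\kappa'\alpha_e>0$ such that (3.1) gives $\zeta_e=z_e$. If $z_e<0$, we do the same with $\alpha_e=\kappa'\beta_e$. If $z_e=0$, we take $\alpha_e=\beta_e>0$ very small. Then $\zeta$ separates $(p,q)$. For each $j$ with $I\cap P_j\ne\emptyset$, choose $\pi_j\neq0$ such that
$$\zeta(r)<\pi_j<\zeta(s)\qquad(s\in I\cap P_j,\ r\in J\cap P_j).$$

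*Step 3: the datum.* Let $\gamma=0$. Let $\Gamma_s=1$ on $I\cup J$ and $\Gamma_s=0$ elsewhere. Let $F^0$ be the indicator vector of $I$ and $\rho=\phi F^0$. Define
$$a_e(x)=Nc_e+\alpha_e(x-F^0(e)),\qquad b_e(x)=N(c_e+w_e)+\beta_e(x-F^0(e)).$$
For large $N$ we have $a_e<b_e$ on $[0,X]$, so $\omega=(\rho,a,b)\in\Omega_\kappa$. By (3.5), $F^0\in S(\omega)$.

Let $F\in S(\rho',a,b)$ with $\|F-F^0\|_\infty<1$. Then (1.1) applies to all couples of $(p,q)$. Averaging and using (3.5), we get
$$0\le\sum_rq_rb_r(F)-\sum_sp_sa_s(F)=\sum_s\zeta(s)(F_s-F^0_s).$$
Therefore, summing over the pairs $j$ that meet $I$,
$$0\le\sum_j\sum_{s\in P_j}(\zeta(s)-\pi_j)(F_s-F^0_s)+\sum_j\pi_j(\rho'_j-\rho_j).\tag{3.6}$$
We have $F_s\le F^0_s$ on $I$ and $F_s\ge F^0_s$ on $J$. So the double sum is nonpositive, and it vanishes only if $F=F^0$.

Taking $\rho'=\rho$ shows that $F^0$ is an isolated point of $S(\omega)$. It is not the only point, because $a_r(F^0)<a_s(F^0)$ on the couples and so $F^0\notin S(\omega^0)$. Thus (iii) fails.

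Finally, move one $\rho_j$ slightly in the direction of $-\pi_j$. The new demand lies in $\phi A$, and (3.6) excludes every equilibrium within distance less than $1$ of $F^0$. Thus (iv) fails. □

**REMARK 3.1.** The link costs in Step 3 may be negative. On an acyclic network they can be made positive by adding differences of a node potential which increases fast enough along a topological order. This adds one constant to all path costs of each O/D pair and leaves $S$ unchanged.

Under bounds on the slopes, the whole equilibrium set is Lipschitz continuous. Let $H$ be the Hausdorff distance for $\|\cdot\|_1$.

**THEOREM 3.2.** *Let $M\ge1$ and $1\le\kappa<\kappa^*$. Consider the link data for which the difference quotients $\alpha$ of $a_e$ and $\beta$ of $b_e$, over any common interval, satisfy*
$$1/M\le\alpha,\beta\le M,\qquad 1/\kappa\le\beta/\alpha\le\kappa .$$
*There is $C$, depending only on the network, $M$ and $\kappa$, such that for all capacities and any two such data*
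$$H\big(S(\omega_0),S(\omega_1)\big)\le C\,\|\omega_1-\omega_0\| .$$

*Proof.* The data $\omega_u=(1-u)\omega_0+u\omega_1$ obey the same bounds. Put $D=\|\omega_1-\omega_0\|>0$. Let $\nu_0$ be given by Lemma 3.1 for the compact set of slopes defined by these bounds, and put $c=(2nM+1)/\nu_0$.

Let $u<1$ and $F\in S(\omega_u)$, and take $h>0$ small and $t=chD$. By (3.4), some shift gives $F+t(q-p)$ a slack of at least $t\nu_0$ for $\omega_u$. The path costs are $nM$-Lipschitz. Hence the flow $F'$ of Lemma 2.2 for $\omega'=\omega_{u+h}$ has slack at least
$$t\nu_0-2nMhD-hD=0 .$$
So $F'\in S(\omega_{u+h})$ and $\|F'-F\|_1\le ChD$, where $C=2c+1$.

For $F^0\in S(\omega_0)$, the set of $u\in[0,1]$ with $\operatorname{dist}(F^0,S(\omega_u))\le CDu$ is closed and contains $0$. By the above, its maximum is $1$. The roles of $\omega_0$ and $\omega_1$ are symmetric. □

## 4. The values of the threshold.

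Consider the following exchange property of a network.

(E) For any distinct $F,F'\in R^m_+$ with $\phi F=\phi F'$, there are paths $s,r$ in one $P_j$ such that $F'_s<F_s$ and $F'_r>F_r$, while $F'(e)\le F(e)$ on all links of $s$ and $F'(e)\ge F(e)$ on all links of $r$.

For one O/D pair, exchange arguments of this kind underlie the link between extension-parallel networks and M-convexity in [11].

**THEOREM 4.1.** *If a network satisfies* (E), *then $\kappa^*=\infty$. Otherwise $\kappa^*\le2$.*

*Proof.* For $\theta\ge1$, call a shift $(p,q)$ *$\theta$-good* if one of its couples $(s,r)$ satisfies
$$q(e)\le\theta p(e)\quad(e\in s),\qquad p(e)\le\theta q(e)\quad(e\in r).\tag{4.1}$$
Writing $F'-F$ as a multiple of $q-p$, we see that (E) holds if and only if every shift is $1$-good.

We first prove the following claim: *if all shifts in $K(I,J)$ are $\theta$-good, then one of them satisfies* (4.1) *for all $s\in I$ and $r\in J$.* Apply Lemma 2.1 to
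$$f_s=\sum_{e\in s}\big(q(e)-\theta p(e)\big)^+,\qquad g_r=-\sum_{e\in r}\big(p(e)-\theta q(e)\big)^+ .$$
The resulting shift has a couple satisfying (4.1), so $\nu=0$. Since $f_s\ge0\ge g_r$, all these numbers vanish. This proves the claim.

Assume (E), and suppose that a trap $(p,q,z)$ exists. Let $I,J$ be the supports of $p,q$, and let $z$ vanish outside the shared links. The claim with $\theta=1$ gives $(p',q')\in K(I,J)$ with $p'(e)=q'(e)$ on all shared links. But $z$ separates $(p',q')$, which contradicts (2.2). So $\kappa^*=\infty$.

Now assume that (E) fails. Take a shift $(p^0,q^0)$ of minimal support among those which are not $1$-good. Let $I,J$ be the supports of $p^0,q^0$, and let $E_0$ be the set of its shared links.

(a) *Every shift in $K(I,J)$ is $2$-good.* Suppose $(p,q)$ is not. Let $\mu$ be the least positive entry of $p$ and $q$. Subtract $\mu$ from both entries of a couple containing a path where $\mu$ is attained, and call the result $(p',q')$. If $e$ lies on a path of $\operatorname{supp}p$ and $q(e)>2p(e)$, then $p(e)\ge\mu$, so
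$$q'(e)\ge q(e)-\mu>p(e)\ge p'(e).$$
The same holds with $p$ and $q$ interchanged. Every couple of $(p,q)$ has a link of one of these two kinds. So $(p',q')$ is nonzero and, once normalized, is not $1$-good. This contradicts minimality.

(b) *No shift in $K(I,J)$ has $p(e)=q(e)$ for all $e\in E_0$.* Otherwise, subtract from $(p^0,q^0)$ the largest multiple of such a shift that keeps all entries nonnegative. The links at which (4.1) fails for $(p^0,q^0)$ and $\theta=1$ lie in $E_0$, where the differences $q^0(e)-p^0(e)$ are unchanged. So we again get a shift of smaller support which is not $1$-good.

By (b), the polytope $\{(p(e)-q(e))_{e\in E_0}\mid(p,q)\in K(I,J)\}$ misses the origin. Strict separation gives a vector $z$ supported in $E_0$ which satisfies (2.2) on all of $K(I,J)$. Evaluating at the elementary shifts shows that $z$ separates every shift in $K(I,J)$. By (a) and the claim, one of these shifts has $q(e)\le2p(e)$ and $p(e)\le2q(e)$ on $E_0$. This is a $2$-trap. □

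Thus a network which is stable for all capacities and all data in one class $\Omega_\kappa$ with $\kappa>2$ is stable for all link data.

Following [15], a *bad configuration* consists of links $e_1,e_2$ and paths $s,r_1,r_2$ such that $s$ contains both links, $r_1$ contains only $e_1$ of the two, and $r_2$ contains only $e_2$.

**COROLLARY 4.1.** *For a network with one O/D pair, $\kappa^*=\infty$ if and only if there is no bad configuration.*

*Proof.* A bad configuration gives the $2$-trap with $p=\delta_s$, $q=(\delta_{r_1}+\delta_{r_2})/2$ and $z$ the indicator of $\{e_1,e_2\}$.

If there is none, any two of the sets $P(e)=\{s\mid e\in s\}$ are nested or disjoint. Suppose a trap exists, with $z$ vanishing outside the shared links. As $z\neq0$, we can choose a shared link $e$ with $P(e)$ minimal, and a couple $(s,r)$ of the shift inside $P(e)$. A shared link $e'$ on $s$ or on $r$ has $P(e')\supseteq P(e)$, so it lies on both. Hence $z(s)=z(r)$, a contradiction. □

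The next example shows that the O/D pairs cannot be examined one at a time.

**EXAMPLE 4.1.** Take the links $o_2o_1$, $o_1v$, $vd_1$, $vd_2$, $d_2d_1$, $o_2d_2$, and write $g=o_1v$, $f=vd_2$. The pair $(o_1,d_1)$ has the paths $s_1=o_1vd_2d_1$ and $r_1=o_1vd_1$. The pair $(o_2,d_2)$ has the paths $s_2=o_2d_2$ and $r_2=o_2o_1vd_2$. Each pair alone has an infinite threshold.

If $s_1$ and $r_2$ are on the same side of a shift, only $g$ is shared, and it cannot separate $s_1$ from $r_1$. So, up to the symmetry $(p,q,z)\mapsto(q,p,-z)$, a trap has $p_{s_i}=q_{r_i}=t_i>0$. Separation means $z_f>0$ and $z_g<-z_f$. Then (2.1) reads $t_1\le\kappa t_2$ and $t_1+t_2\le\kappa t_1$. These are solvable exactly when $\kappa(\kappa-1)\ge1$, so $\kappa^*=(1+\sqrt5)/2$.

To see how small the threshold can be, we use a theorem of Alon and Vũ [1], which extends one of Håstad [14]. There is a partition $\{0,1\}^k=X_+\cup X_-$ into two sets strictly separated by a hyperplane, such that every integer normal vector of a strictly separating hyperplane has an entry of modulus at least $k^{(1/2-o(1))k}$.

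**PROPOSITION 4.1.** *Suppose the differences of incidence vectors of paths of the same O/D pair span a space of dimension $k\ge1$. Then $\kappa^*\ge1+k^{-1-k/2}$. For the chain of $k$ double links in series, with all its $2^k$ paths,*
$$\kappa^*=1+k^{-(1/2+o(1))k}\qquad(k\to\infty).$$

*Proof.* Take a $\kappa$-trap. Replace $z$ by a vertex of the polyhedron defined by $z(s)-z(r)\ge1$ on the couples and by the weak sign conditions of the original $z$. The nonzero coordinates of this vertex solve a nonsingular system of order at most $k$, with entries $0,\pm1$ and right-hand side $1$. By Cramer's rule and Hadamard's inequality, $\|z\|_1\le k^{1+k/2}$. Since $p(e),q(e)\le1$, averaging and (2.1) give
$$1\le\sum_ez_e(p(e)-q(e))\le(\kappa-1)\|z\|_1 .$$

For the chain the dimension is $k$. Label the two links of each stage by $0$ and $1$, so that the paths are the points of $\{0,1\}^k$. Let $\delta$ be the $\ell_1$-distance between the convex hulls of $X_+$ and $X_-$. There is $v$ with $\|v\|_\infty\le1$ and $\langle v,x-x'\rangle\ge\delta$ for all $x\in X_+$, $x'\in X_-$. Rounding $kv/\delta$ to the nearest integers preserves strict separation. Hence $\delta\le k^{-(1/2-o(1))k}$.

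Let $p$ and $q$ be probability vectors on $X_+$ and $X_-$ whose means are at distance $\delta$. Then $|p(e)-q(e)|\le\delta$ on all links. In stage $i$, choose a link with $p(e)\ge1/2$. Put $z_e=v_i$ or $z_e=-v_i$ according as its label is $1$ or $0$, and let $z$ vanish on the other link. Then $z(x)-\langle v,x\rangle$ is constant, so for large $k$ we have a $(1-2\delta)^{-1}$-trap. □

## 5. Special cases.

### 5.1. Networks without capacities.

In this subsection the network is acyclic, it has one O/D pair, every link lies on a path, and $P_1$ contains all paths. We assume $\gamma=0$ and $\Gamma_s>\rho>0$, so that the capacities play no role.

*Series-parallel* networks are built from single links by series and parallel compositions. *Extension-parallel* networks are those which can be built in this way with one factor of each series composition being a single link. The *Wheatstone network* has the links $1=ou$, $2=ov$, $3=uv$, $4=ud$, $5=vd$, and link $3$ is called the bridge. A network of the present type is series-parallel if and only if it contains no subdivision of the Wheatstone network [9, 21].

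Call a datum $\omega$ *stable* if $S$ is continuous at $\omega$ and $S(\omega)$ is connected. Call it *fragile* if $S(\cdot,a,b)$ is not lsc at $\rho$ and $S(\omega)$ is disconnected.

**THEOREM 5.1.** *Under the assumptions of this subsection, the following hold.*

(i) *On every network, each link datum with all $b_e-a_e$ constant is stable.*

(ii) *On a series-parallel network, each link datum with all $b_e-\kappa a_e$ constant, for some common $\kappa\ge1$, is stable. On any other network and for each $\kappa>2$, there is a fragile datum with link costs $[c_e,\kappa c_e]$, where the $c_e$ are positive, affine and increasing.*

(iii) *On an extension-parallel network, each link datum is stable. On any other network there is a fragile link datum with positive affine costs.*

Part (ii) says that the set of $\epsilon$-approximate Wardrop equilibria is connected and continuous, for all $\epsilon>0$ and all positive, continuous, strictly increasing costs, exactly on series-parallel networks. We precede the proof by two examples, in which $\Gamma_s=2$.

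**EXAMPLE 5.1.** Join $k\ge1$ Wheatstone networks in series and let $\kappa>1+1/k$. In each block use the costs $[c_e,\kappa c_e]$ with
$$c_1=c_5=1+x,\qquad c_2=c_4=1+\eta x,\qquad c_3=h+\eta x,$$
where $\eta>0$ is small. Let $\xi_i$ be the flow on the $i$th bridge and $\xi=\sum_i\xi_i$. In block $i$, the mean $c$-cost $\ell_i$ of the two outer routes and the excess $g_i$ of the bridge route over this mean are
$$\ell_i=2+\tfrac12\big[(1+\eta)\rho+(1-\eta)\xi_i\big],\qquad g_i=h+\tfrac12\big[(1-\eta)\rho+(1+3\eta)\xi_i\big].$$
Put $\Psi=(\kappa-1)\sum_i\ell_i-\frac1k\sum_ig_i$. Let $F^0$ spread the demand $1$ uniformly over the paths with exactly one bridge, and choose $h$ so that $\Psi=0$ at $F^0$. There $g_i>2$, so $h>0$.

At $F^0$, the paths without a bridge are the cheapest, those with one bridge cost exactly $\kappa$ times as much, and the others cost more. So $F^0$ is a weak equilibrium. A weak equilibrium near $F^0$ uses all paths with one bridge and no path with more, so $\xi\le\rho$. Averaging (1.1) over the paths with one bridge and those with none gives $\Psi\ge0$. On the other hand, $\Psi=B_1(\rho-1)+B_2(\xi-1)$, where
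$$2B_1=k(\kappa-1)(1+\eta)-(1-\eta)>0,\qquad 2B_2=(\kappa-1)(1-\eta)-\frac{1+3\eta}k>0 .$$
Hence there is no equilibrium near $F^0$ when $\rho<1$. In particular, for every $\epsilon>0$, the set of $\epsilon$-approximate equilibria fails to be lsc in the demand on some network.

If $k=1$ and $\rho=1$, then $\Psi\ge0$ forces $\xi=1$, so $F^0$ is isolated. As $F^0\notin S(\omega^0)$, the datum is fragile. A link common to all paths, with $c=1+x$, may be inserted: it adds $(\kappa-1)(1+\rho)$ to $\Psi$ and only increases $h$ and $B_1$.

**EXAMPLE 5.2.** Join the parallel links $1,2$ in series with the parallel links $3,4$. Give links $1$ and $3$ the cost $[1+3x,\,w+x]$, where $w>1+2X$. Give links $2$ and $4$ the cost $[h+x/2,\,h+1+x/2]$, where $h=2w-7/4$. Let $F^0$ put $1/2$ on each of the paths $14$ and $23$. At $F^0$,
$$a_{14}=a_{23}=b_{13}<a_{24},$$
so $F^0$ is a weak equilibrium for $\rho=1$. A weak equilibrium near $F^0$ has $F_{24}=0$, and therefore
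$$0\le2b_{13}-a_{14}-a_{23}=-\tfrac32(\rho-1)-\tfrac12F_{13}.$$
So there is none for $\rho>1$. For $\rho=1$ we get $F_{13}=0$ and $a_{14}=a_{23}$, that is, $F=F^0$. Since $F^0\notin S(\omega^0)$, the datum is fragile. A common link with cost $[1+x,2+x]$ may be inserted if $h$ is increased by $1$.

*Proof of Theorem 5.1.* Part (i) follows from Theorem 3.1, since $\kappa^*>1$. An induction on the construction shows that an extension-parallel network has no bad configuration; see also [15]. So the first half of (iii) follows from Corollary 4.1 and Theorem 3.1.

We turn to the first half of (ii). The data $\omega^u$ have the same form as $\omega$. By Proposition 2.2, it suffices to loosen an equilibrium $F$ at which the O/D pair is tight. Here $J$ is the set of all shortest paths for the weights $b_e(F(e))$.

Take the shift $(p,q)$ and the slack $\sigma$ from the first paragraph of the proof of Lemma 3.2. Put
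$$y_e=q(e)-p(e),\qquad z_e=a_e(F(e)+ty_e)-a_e(F(e)).$$
Then $\kappa z(r)-z(s)\ge\sigma$ on $I\times J$, with equality on $\operatorname{supp}p\times\operatorname{supp}q$. So $z(r)$ equals $z_J:=\min_{r'\in J}z(r')$ on $\operatorname{supp}q$, $z(s)$ equals a constant $z_I$ on $\operatorname{supp}p$, and $\sigma=\kappa z_J-z_I$. By (2.2) and (2.3), $y\neq0$. Since $z_e$ has the sign of $y_e$,
$$z_J-z_I=\sum_ez_ey_e>0 .$$

We now use a known property of series-parallel networks (cf. [20, Lemma 2]). If the value of a flow $q$ is positive and at least that of a flow $p$, then some path $r_0$ has $q(e)>0$ and $q(e)\ge p(e)$ on all its links. Indeed, by induction, one concatenates two such paths in a series composition. In a parallel composition, one of the two branches inherits the assumption.

For small $\eta>0$, the shortest paths for the weights $b_e(F(e))+\eta z_e$ are the paths $r\in J$ with $z(r)=z_J$. Every link of $r_0$ lies on such a path. In an acyclic network, a path made of links of shortest paths is itself shortest. Hence $z_J=z(r_0)\ge0$, and
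$$\sigma=(\kappa-1)z_J+(z_J-z_I)>0 .$$

It remains to produce the fragile data. A network which is not series-parallel contains a subdivided Wheatstone network. In a series-parallel network which is not extension-parallel, consider a smallest component of the decomposition that is not extension-parallel. It is a series composition of two networks, each with at least two paths. So it contains a subdivision of the network of Example 5.2, possibly with a common segment between the two stages.

In either case, extend the subnetwork by paths to the origin and the destination. By acyclicity it has exactly three or four paths, respectively. Use Example 5.1 with $k=1$, or Example 5.2. Divide each cost equally among the pieces of a subdivided link, and treat all common segments as one common link. Give each remaining link the cost $[N+x,\kappa(N+x)]$, with a fixed $\kappa>2$ and $N$ large. Paths through these links are never used and impose no restriction, so the equilibria are those of the example. □

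### 5.2. Demands with tolerances.

We return to general networks with capacities, in the parametric setting of [3]. Let $\Lambda$ and $\mathcal M$ be topological spaces. Let the costs $a_s(F,\mu)\le b_s(F,\mu)$ be continuous on $A\times\mathcal M$, let the demand $\rho:A\times\Lambda\to\phi A$ be continuous, and let $\varepsilon\ge0$ be a constant. Denote by $S_{\rm w}(\lambda,\mu)$ the set of $F\in A$ which satisfy (1.1) and
$$\|\phi F-\rho(F,\lambda)\|_2\le\varepsilon .$$

**COROLLARY 5.1.** *Assume that $\rho(\cdot,\lambda_0)$ is constant and that the costs at $\mu_0$ are those of a datum in $\Omega_{\kappa^*}$. Then $S_{\rm w}$ is continuous at $(\lambda_0,\mu_0)$.*

*Proof.* The graph is closed and $A$ is compact, so $S_{\rm w}$ is usc. Let $F\in S_{\rm w}(\lambda_0,\mu_0)$ and put $v=\phi F-\rho(F,\lambda_0)$. Apply Lemma 3.2 to the datum with demand $\phi F$, and fix a small $t$ and a shift with positive slack.

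Let $B$ be the intersection of $\phi A$ with a small closed ball around $\phi F$. By Lemma 2.2, for all $\rho'\in B$ and all $\mu$ near $\mu_0$, the flow $F'(\rho')=F+t(q-p)+G(\rho')$ lies in $A$, is near $F$, and satisfies (1.1).

Let $\Pi$ be the Euclidean projection onto $\phi A$. For $\lambda$ near $\lambda_0$, the continuous map
$$\rho'\mapsto\Pi\big(\rho(F'(\rho'),\lambda)+v\big)$$
sends $B$ into itself. By Brouwer's theorem it has a fixed point $\rho'$. Since $\Pi$ is nonexpansive and $\rho$ takes its values in $\phi A$,
$$\|\phi F'(\rho')-\rho(F'(\rho'),\lambda)\|_2\le\|v\|_2\le\varepsilon .$$
So $F'(\rho')\in S_{\rm w}(\lambda,\mu)$. □

Some restriction on how the unperturbed demand and tolerance depend on the flow is needed. In [3, Example 5.4], even the feasible flows of a single path fail to be lsc.

## References

[1] N. Alon and V. H. Vũ, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A, 79 (1997), pp. 133-160.

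[2] L. Q. Anh and D. V. Hien, *On well-posedness for parametric vector quasiequilibrium problems with moving cones*, Appl. Math., 61 (2016), pp. 651-668.

[3] L. Q. Anh and P. Q. Khanh, *Semicontinuity of the solution sets to parametric quasivariational inclusion problems with applications to traffic network problems*, preprint.

[4] X. Chen, C. Wang and D. Yu, *A combinatorial characterization of immunity to the strong Braess paradox*, arXiv:2611.20640, 2026.

[5] Y. Cheng and T. Jiang, *How much can approximate equilibria change the social cost of selfish routing?*, arXiv:2611.01234, 2026.

[6] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] X. Di, *Boundedly Rational User Equilibrium: Models and Applications*, Ph.D. thesis, University of Minnesota, 2014.

[8] X. Di, H. X. Liu, J.-S. Pang and X. Ban, *Boundedly rational user equilibria (BRUE): mathematical formulation and solution sets*, Transportation Res. B, 57 (2013), pp. 300-313.

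[9] R. J. Duffin, *Topology of series-parallel networks*, J. Math. Anal. Appl., 10 (1965), pp. 303-318.

[10] O. A. L. Eikenbroek, G. J. Still, E. C. van Berkum and W. Kern, *The boundedly rational user equilibrium: a parametric analysis with application to the network design problem*, Transportation Res. B, 107 (2018), pp. 1-17.

[11] S. Fujishige, M. X. Goemans, T. Harks, B. Peis and R. Zenklusen, *Congestion games viewed from M-convexity*, Oper. Res. Lett., 43 (2015), pp. 329-333.

[12] M. A. Hall, *Properties of the equilibrium state in transportation networks*, Transportation Sci., 12 (1978), pp. 208-216.

[13] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math., 115 (1966), pp. 271-310.

[14] J. Håstad, *On the size of weights for threshold gates*, SIAM J. Discrete Math., 7 (1994), pp. 484-492.

[15] R. Holzman and N. Law-Yone, *Network structure and strong equilibrium in route selection games*, Math. Social Sci., 46 (2003), pp. 193-205.

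[16] P. Q. Khanh and L. M. Luu, *On the existence of solutions to vector quasivariational inequalities and quasicomplementarity problems with applications to traffic network equilibria*, J. Optim. Theory Appl., 123 (2004), pp. 533-548.

[17] P. Kleer and G. Schäfer, *Path deviations outperform approximate stability in heterogeneous congestion games*, arXiv:1707.01278, 2017.

[18] S. Lu and Y. Nie, *Stability of user-equilibrium route flow solutions for the traffic assignment problem*, Transportation Res. B, 44 (2010), pp. 609-617.

[19] H. S. Mahmassani and G.-L. Chang, *On boundedly rational user equilibrium in transportation systems*, Transportation Sci., 21 (1987), pp. 89-99.

[20] I. Milchtaich, *Network topology and the efficiency of equilibrium*, Games Econom. Behav., 57 (2006), pp. 321-346.

[21] J. Valdes, R. E. Tarjan and E. L. Lawler, *The recognition of series parallel digraphs*, SIAM J. Comput., 11 (1982), pp. 298-313.
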